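# On the number of KKT points of quadratic programs over a fixed pair of crossing ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract** Consolini and Locatelli minimize a quadratic function over the intersection of a ball and an ellipsoid in $\mathbb R^n$ by enumerating $O(n^2)$ KKT points, under two hypotheses which involve only the constraints. We ask how short this list is for a *given* feasible region, in the worst case over the objective. For $n\ge3$ and every region whose two boundaries cross, the maximum number of nondegenerate KKT points with both constraints active is $2(n^2-\sum_i m_i^2)+O(n)$, where the $m_i$ are the eigenvalue multiplicities of the Hessian of the ellipsoid. If the boundaries cross and all the eigenvalues are simple, as they are under those hypotheses, this number lies between $2(n-2)^2+1$ and $2n(n-1)$. In that case some objective has at least $n^2/32-O(n)$ strict local minimizers. Moreover, every feasible region of dimension at most $n/2-3$ is an affine image of an affine section of the intersection of the two boundaries.

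**Keywords** Quadratic problems · CDT problem · KKT points · Universality

**Mathematics Subject Classification** 90C20 · 90C26 · 14P25

## 1 Introduction

The Celis–Dennis–Tapia problem [4] asks for the minimum of a quadratic function under two convex quadratic constraints. We consider it in the form

$$
\begin{aligned}
\min\ & f_0(x):=\tfrac12x^TQx+q^Tx\\
& f_1(x):=\tfrac12x^Tx-\tfrac12\le0\\
& f_2(x):=\tfrac12x^TAx+a^Tx-u\le0,
\end{aligned}\tag{1}
$$

where $x\in\mathbb R^n$, $A$ is positive definite, and the feasible region $\mathcal F$ has a nonempty interior.

In [1] polynomial solvability is derived from a construction of Barvinok. The algorithms in [5,11] instead compute the Lagrange multipliers of all the KKT points. In [5] the multipliers of the points with two active constraints are found among the at most $4n^2$ solutions of a bivariate system. A distinctive feature of [5] is that its two hypotheses do not involve the objective. They are the controllability of $(A,a)$ and the transversality of the complex quadrics $f_1=0$ and $f_2=0$. Thus, Theorem 5.1 of [5] is a statement about a region and all the objectives over it. It is natural to ask whether some of these regions admit a much shorter list.

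Special regions can indeed be simpler. In [9] it is shown that a ball carries at most one local nonglobal minimizer. In [3] an exact semidefinite relaxation is given for two balls. In the opposite direction, in [10] it is proved that generic data have $2n(n-1)$ *complex* stationary points with two active constraints. In [6] *specially chosen* triples of real quadrics are constructed whose intersection has quadratically many components. To our knowledge, no quadratic lower bound on the number of real KKT points was known for arbitrarily prescribed constraints.

**Statement of contribution** For every region with crossing boundaries we determine, up to $O(n)$, the worst-case number of nondegenerate KKT points with two active constraints. To this accuracy it depends only on the eigenvalue multiplicities of $A$, and controllability forces the largest value. Hence the bound $4n^2$ can be halved for nondegenerate points, but the constant $2$ cannot be lowered on any family of regions covered by [5], apart from those which reduce to one ellipsoid. We also show that the same regions can simulate every problem (1) of about half their dimension, and that they carry quadratically many local minimizers. Our lower bounds concern the lists of candidate points, not the running time of arbitrary algorithms.

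## 2 Outline of the paper

In Sect. 3 we define the quantity to be estimated and reduce the question to equality constraints. In Sect. 4 we treat two separable problems whose critical points can be written down. Section 5 contains the main results, which rest on the following ideas.

- Near a common point of the two boundaries, a suitable quadratic objective behaves like a separable quartic function. This gives the lower bound in Theorem 5.1.
- The KKT points lie on a surface whose degree drops when $A$ has multiple eigenvalues. This gives the upper bound.
- If $A$ has simple eigenvalues, the intersection of the boundaries contains a round sphere of large dimension. By moving its affine span we obtain any quadric section of a sphere. This gives Theorems 5.2 and 5.3.

The intermediate results are proved in Sect. 6.

## 3 The counting problem and a perturbation of the objective

Throughout, $n\ge3$, and "quadratic" means of degree at most two. Let
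$$V=\{x\in\mathbb R^n: f_1(x)=f_2(x)=0\},$$
and let $V^\circ$ be the set of points of $V$ where $G(x)=[\nabla f_1(x),\nabla f_2(x)]$ has rank two.

**Definition 3.1** The boundaries *cross* if $V^\circ\ne\emptyset$.

**Remark 3.1** Assume the hypotheses of [5]. If $V=\emptyset$, one ellipsoid contains the other and (1) is a trust-region problem. Otherwise the boundaries cross, by transversality. Moreover, controllability means that $a,Aa,\dots,A^{n-1}a$ are independent, so the symmetric matrix $A$ has simple eigenvalues.

Set $M(\mu)=Q+\mu_1I+\mu_2A$. A point $x\in V^\circ$ is critical for $f_0|_{V^\circ}$ if
$$M(\mu)x+q+\mu_2a=0\tag{2}$$
for some, necessarily unique, $\mu\in\mathbb R^2$. It is nondegenerate if $M(\mu)$ is a nonsingular form on the tangent space $T_x=\ker G(x)^T$. Equivalently, the Jacobian
$$\begin{pmatrix}M(\mu)&G(x)\\G(x)^T&0\end{pmatrix}\tag{3}$$
of the system formed by (2) and $f_1=f_2=0$ is nonsingular.

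**Definition 3.2** A *nondegenerate KKT point* is a nondegenerate critical point $x\in V^\circ$ with $\mu_1,\mu_2>0$. We denote by $\nu(\mathcal F)$ the maximum number of such points over all $(Q,q)$.

As in [5], we concentrate on two active constraints, since the other active sets contribute only $O(n)$ nondegenerate stationary points.

**Observation 3.1** *Suppose a quadratic function has $N$ nondegenerate critical points on $V^\circ$, of which $N_0$ are local minimizers on $V^\circ$. Then there is a nonempty open set of objectives, each with $N$ nondegenerate KKT points such that:*

- *$M(\mu)$ is nonsingular at each of them;*
- *their multiplier pairs are distinct;*
- *at least $N_0$ of them are strict local minimizers of (1).*

*Proof* Subtracting $\sigma(f_1+f_2)$ from the objective raises all the multipliers by $\sigma$ and leaves the Hessians of the Lagrangian unchanged. For large $\sigma$ the multipliers are positive. The $N_0$ minimizers then satisfy the second-order sufficient conditions for (1). By the implicit function theorem, these properties persist under small changes of the objective.

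If $x^*$ is one of the points, adding $\frac t2\|x-x^*\|^2$ preserves $x^*$ and its multipliers and adds $tI$ to its matrix $M(\mu)$. For small $t\neq0$ the new matrix is nonsingular. We treat the points in turn, with successively smaller $t$. Finally, when $M(\mu)$ is nonsingular, $\mu$ determines $x$ by (2). □

## 4 The case of commuting matrices

We begin with a diagonal example, which will show that our upper bound is attained for simple eigenvalues.

**Example 4.1** In the variables $z_1,\dots,z_{n-1},y$, consider the objective $\sum_i iz_i^2-y$ and the ellipsoids
$$\sum_i(n^2-i^2)z_i^2+y^2\le n^2,\qquad \sum_i(2n^2-i^2)z_i^2+y^2\le2n^2.$$
Their boundaries meet where $\sum_iz_i^2-1=0$ and $\sum_ii^2z_i^2-y^2=0$. With multipliers $t,s$ for these two equations, stationarity reads
$$z_i(t+i+si^2)=0\quad(i=1,\dots,n-1),\qquad 1+2sy=0.$$
The two roots of $t+\tau+s\tau^2$ therefore add up to $2y$. We find the following solutions, in which the unlisted $z_l$ vanish.

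- For each $i$, the four points $z_i=\pm1$, $y=\pm i$. The roots are $i,i$ or $i,-3i$.
- For each $i<j$, the four points with
$$y=\frac{i+j}2,\qquad z_i^2=\frac{j^2-y^2}{j^2-i^2},\qquad z_j^2=\frac{y^2-i^2}{j^2-i^2}.$$
The roots are $i,j$.

Each vanishing $z_l$ gives a nonzero $1\times1$ block in (3). In the first case, the two constraints have a nonsingular Jacobian in $(z_i,y)$. In the second case, they define a smooth curve in $(z_i,z_j,y)$, parametrized by $y$, on which the objective is $(ij+y^2)/(i+j)-y$. Hence all these $4(n-1)+4\binom{n-1}2=2n(n-1)$ points are nondegenerate.

A rescaling of the variables gives the form (1), with simple eigenvalues. The points persist under a small generic change of $(a,u)$, after which both hypotheses of [5] hold.

In the example we were free to choose the constraints. In the next lemma the numbers $\theta_i$, which will come from the constraints, are prescribed.

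**Lemma 4.1** *Let $\theta_1,\dots,\theta_k\in\mathbb R$, and let $e'$ be the number of pairs $i<j$ with $\theta_i\ne\theta_j$. Set $\alpha_i=(1,\theta_i)^T$ and $H(z)=\frac12\sum_iz_i^2\alpha_i$. For some $\gamma\in\mathbb R^k$, the function*
$$\psi(z)=\tfrac12\|H(z)\|^2-\tfrac12\sum_i\gamma_iz_i^2$$
*has at least $1+2k+4e'$ nondegenerate critical points in $\mathbb R^k$.*

*Proof* The critical equations are $z_i(\alpha_i^TH(z)-\gamma_i)=0$. Let $J$ be the empty set, a singleton, or a pair $\{i,j\}$ with $\theta_i\ne\theta_j$. The vectors $\alpha_i$, $i\in J$, are independent, so the system
$$\sum_{j\in J}(\alpha_i^T\alpha_j)\,t_j=\gamma_i,\qquad i\in J,\tag{4}$$
has a unique solution.

First take $\gamma_i=\|\alpha_i\|$ for all $i$. For a singleton, $t_i=1/\|\alpha_i\|$. For a pair forming an angle $\omega\in(0,\pi)$,
$$t_i=\frac1{\|\alpha_i\|(1+\cos\omega)},\qquad t_j=\frac1{\|\alpha_j\|(1+\cos\omega)}.$$
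All these numbers are positive, and they remain so for nearby $\gamma$.

The vector $H_J=\sum_{j\in J}t_j\alpha_j$ depends linearly on $(\gamma_j)_{j\in J}$ and not on the other entries. By avoiding finitely many hyperplanes, we can choose a nearby $\gamma$ with $\alpha_l^TH_J\ne\gamma_l$ for all $J$ and all $l\notin J$.

Each $J$ gives $2^{|J|}$ critical points, with $z_j=\pm\sqrt{2t_j}$ for $j\in J$ and $z_l=0$ otherwise. There the Hessian of $\psi$ is block diagonal. It consists of the positive definite block $(z_iz_j\alpha_i^T\alpha_j)_{i,j\in J}$ and the nonzero scalars $\alpha_l^TH_J-\gamma_l$. □

## 5 The case of a prescribed feasible region

Let $\eta_1,\dots,\eta_r$ be the distinct eigenvalues of $A$, with multiplicities $m_1,\dots,m_r$. Define
$$e=\sum_{i<j}m_im_j=\binom n2-\sum_i\binom{m_i}2=\frac12\Big(n^2-\sum_im_i^2\Big).$$
The *compression* of $A$ to a subspace is the symmetric operator on that subspace which represents the form $x^TAx$.

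### 5.1 Counting the KKT points

**Theorem 5.1** *If the boundaries cross, then*
$$4e-6n+9\ \le\ \nu(\mathcal F)\ \le\ 4e+4(n-r).$$

The proof uses two propositions, which are proved in Sects. 6.1 and 6.2.

**Proposition 5.1** *If the boundaries cross, there is $p\in V^\circ$ such that the eigenvalues $\theta_1\le\dots\le\theta_{n-2}$ of the compression of $A$ to $T_p$ satisfy $\theta_i\neq\theta_j$ for at least $e-(2n-3)$ pairs $i<j$. In particular, they are simple if those of $A$ are.*

**Proposition 5.2** *No objective has more than $4(e+n-r)$ nondegenerate KKT points.*

*Proof of Theorem 5.1* Only the lower bound remains to be shown. Take $p$ from Proposition 5.1 and set $k=n-2$. Let the columns of $U$ be an orthonormal basis of $T_p$ with $U^TAU=\mathrm{Diag}(\theta_1,\dots,\theta_k)$. Choose $W\in\mathbb R^{n\times2}$ with $G(p)^TW=I$. Then
$$x=p+Uy+Wv$$
defines affine coordinates $(y,v)\in\mathbb R^k\times\mathbb R^2$. With $H$ as in Lemma 4.1,
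$$(f_1,f_2)^T=v+H(y)+O(\|y\|\|v\|+\|v\|^2).$$
Hence, near $p$, the set $V$ is the graph of an analytic map $v(y)=-H(y)+O(\|y\|^3)$.

Take $\gamma$ from Lemma 4.1 and define
$$f^\varepsilon(x)=\tfrac12\|v\|^2-\tfrac{\varepsilon^2}2\sum_i\gamma_iy_i^2.$$
This is a quadratic function of $x$. On $V$, in the coordinates $z=y/\varepsilon$,
$$\varepsilon^{-4}f^\varepsilon=\tfrac12\|\varepsilon^{-2}v(\varepsilon z)\|^2-\tfrac12\sum_i\gamma_iz_i^2.$$
As $\varepsilon\to0$, this converges to $\psi$, together with its first and second derivatives, uniformly on compact sets. For small $\varepsilon$, each of the critical points in Lemma 4.1 therefore gives a distinct nondegenerate critical point of $f^\varepsilon|_{V^\circ}$. By Observation 3.1,
$$\nu(\mathcal F)\ge1+2(n-2)+4(e-2n+3)=4e-6n+9.\qquad□$$

For simple eigenvalues, $e=\binom n2$ and $r=n$. Remark 3.1 and Example 4.1 then give the following.

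**Corollary 5.1** *If $\mathcal F$ satisfies the controllability and transversality hypotheses of [5], and neither ellipsoid contains the other, then*
$$2(n-2)^2+1\le\nu(\mathcal F)\le2n(n-1).$$
*The upper bound is attained by some of these regions.*

By Observation 3.1, over each such region Algorithm 1 of [5] has to examine at least $2(n-2)^2+1$ distinct positive multiplier pairs, for a nonempty open set of objectives.

### 5.2 Universality

The next proposition is proved in Sect. 6.3. Its treatment of the quadratic terms is close to the imbedding theorem of Fan and Pall [7].

**Proposition 5.3** *Assume that the boundaries cross, that $A$ has simple eigenvalues, and that $1\le d\le(n-2)/2$. There are $\lambda\in\mathbb R$ and $c>0$ with the following property. For every quadratic $h$ on $\mathbb R^d$ and every sufficiently small $\varepsilon>0$, some injective affine map $E:\mathbb R^d\to\mathbb R^n$ satisfies*
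$$f_1(E(w))=c(\|w\|^2-1),\qquad(f_2-\lambda f_1)(E(w))=\varepsilon h(w).\tag{5}$$

**Remark 5.1** The factor $1/2$ cannot be improved. For $h=0$, the form $A-\lambda I$ vanishes on a subspace of dimension $d$. With simple eigenvalues this forces $d\le(n+1)/2$.

For a compact set $X$, let $\mathcal C(X)=\operatorname{conv}\{(x,xx^T):x\in X\}$. This is the set which convex relaxations of quadratic programs over $X$ try to describe. Part (ii) below is analogous to the universality of traveling salesman polytopes [2], except that here *any* region meeting the assumptions is universal.

**Theorem 5.2** *Assume that the boundaries cross and that $A$ has simple eigenvalues. Let $\mathcal F'\subset\mathbb R^k$, $1\le k\le n/2-3$, be the feasible region of any problem of the form (1). There are an affine map $\pi:\mathbb R^n\to\mathbb R^k$, an affine subspace $L$, and a quadratic $P$, nonnegative on $\mathcal F$, such that:*

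(i) *$\{x\in\mathcal F:P(x)=0\}=V\cap L$ and $\pi(V\cap L)=\mathcal F'$;*

(ii) *$\mathcal C(\mathcal F')$ is an affine image of an exposed face of $\mathcal C(\mathcal F)$;*

(iii) *for every quadratic $f_0'$ on $\mathbb R^k$ there is $C>0$ such that, for all $\rho>0$, if $x$ is a $\rho$-approximate minimizer of $f_0'\circ\pi+(C/\rho)P$ over $\mathcal F$, then the point of $\mathcal F'$ nearest to $\pi(x)$ is a $2\rho$-approximate minimizer of $f_0'$ over $\mathcal F'$.*

*Proof* Let $f_1',f_2'$ define $\mathcal F'$, and set $g_j(y,z)=f_j'(y)+z_j^2$ on $\mathbb R^{k+2}$. The common zero set of $g_1,g_2$ projects onto $\mathcal F'$. The function $g_1+g_2$ is strictly convex and has a negative minimum. Hence, in suitable affine coordinates $w$, it is a positive multiple of $\|w\|^2-1$.

Apply Proposition 5.3 with $d=k+2$ and $h=g_1$. By (5),
$$\operatorname{span}\{f_1\circ E,\,f_2\circ E\}=\operatorname{span}\{g_1,g_2\}.\tag{6}$$
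Let $L=E(\mathbb R^d)$, and let $\hat x$ be the orthogonal projection of $x$ onto $L$. Define $\pi(x)$ as the $y$-part of $E^{-1}(\hat x)$, and set
$$P(x)=\|x-\hat x\|^2-f_1(x)-f_2(x).$$
The three terms of $P$ are nonnegative on $\mathcal F$, so (6) gives (i).

The function $P$ is affine in $(x,xx^T)$ and exposes the face $\mathcal C(V\cap L)$. Since $(\pi(x),\pi(x)\pi(x)^T)$ is also affine in $(x,xx^T)$, (ii) follows.

For (iii), let $C_1,C_2,\dots$ denote positive constants independent of $x\in\mathcal F$. Since $\mathcal F$ is bounded, $|f_j(\hat x)|\le C_1\sqrt{P(x)}$. By (6), $f_j'(\pi(x))\le C_2\sqrt{P(x)}$. Moving $\pi(x)$ towards a strictly feasible point, as in [5, Observation 3.2], shows that its distance from $\mathcal F'$ is at most $C_3\sqrt{P(x)}$. Thus the nearest point $\bar y\in\mathcal F'$ satisfies
$$f_0'(\bar y)\le f_0'(\pi(x))+C_4\sqrt{P(x)}\le f_0'(\pi(x))+\frac{C_4^2}{4\rho}P(x)+\rho.$$
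Take $C=C_4^2/4$. By (i), the minimum of $f_0'\circ\pi+(C/\rho)P$ over $\mathcal F$ is at most the minimum of $f_0'$ over $\mathcal F'$. This proves (iii). □

### 5.3 Local minimizers

One might hope to shorten the list by keeping only the local minimizers. This can save at most a constant factor in the worst case, on every region of Corollary 5.1. We need the following consequence of [6], derived in Sect. 6.4.

**Proposition 5.4** *For every odd $d\ge5$ there are quadratics $g,h$ on $\mathbb R^d$ such that the equations of $V'=\{w:\|w\|^2=1,\ h(w)=0\}$ have independent gradients on $V'$, and $g|_{V'}$ has at least $(d^2-4d-25)/8$ nondegenerate local minimizers.*

**Theorem 5.3** *If the boundaries cross and $A$ has simple eigenvalues, some quadratic objective has at least $n^2/32-O(n)$ strict local minimizers over $\mathcal F$. The implied constant is absolute.*

*Proof* We may assume $n\ge12$. Let $d$ be the largest odd integer not exceeding $(n-2)/2$. Take $g,h$ from Proposition 5.4 and $E$ from Proposition 5.3. Write $x=E(w)+\xi$, with $\xi$ orthogonal to the affine subspace $E(\mathbb R^d)$, and consider the quadratic objective $g(w)+\frac\sigma2\|\xi\|^2$.

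Let $w^*$ be a nondegenerate local minimizer of $g|_{V'}$. By (5), the gradients of $f_1,f_2$ with respect to $w$ are independent at $E(w^*)$. Hence $V^\circ$ has local coordinates $(\tau,\xi)$, centered at this point, in which $E(V')$ is given by $\xi=0$. Let $\tilde g(\tau,\xi)$ express $g(w)$ in these coordinates. The critical equations are
$$\nabla_\tau\tilde g=0,\qquad\xi+\sigma^{-1}\nabla_\xi\tilde g=0.$$

For $\sigma^{-1}=0$ the origin is a nonsingular solution, because $\nabla^2_{\tau\tau}\tilde g(0,0)$ is positive definite. For large $\sigma$ there is therefore a solution tending to the origin. The Hessian of the objective there is positive definite, as one sees from the Schur complement of its $\tau\tau$ block. One value of $\sigma$ works for the finitely many points $w^*$, and Observation 3.1 completes the proof. □

## 6 Proofs of the intermediate results

### 6.1 Proof of Proposition 5.1

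The set $V^\circ$ is a manifold of dimension $n-2\ge1$. Suppose first that a nonempty open part of it lies in a hyperplane $\Pi$. This part is open in the sphere $\Pi\cap\{f_1=0\}$, so $f_2|_\Pi=\lambda f_1|_\Pi$ for some $\lambda$. Then $A-\lambda I$ maps the direction space of $\Pi$ into its normal line, and $\lambda$ has multiplicity at least $n-2$. In this case $e\le\binom n2-\binom{n-2}2=2n-3$, and any $p$ will do.

Otherwise, every hyperplane meets $V^\circ$ in a closed nowhere dense set, so we can avoid finitely many hyperplanes. For $\lambda$ outside the spectrum of $A$, set $R_\lambda=(A-\lambda I)^{-1}$. The rational function
$$\beta(\lambda)=2u-\lambda+a^TR_\lambda a$$
is unbounded as $\lambda\to\infty$, so it has finitely many zeros. Choose $p\in V^\circ$ such that:

(a) $p$ is not orthogonal to any eigenspace of $A$;

(b) $1+p^TR_\lambda a\ne0$ for each real zero $\lambda$ of $\beta$ outside the spectrum of $A$.

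The eigenspace of the compression for a value $\lambda$ is
$$Y_\lambda=\{y\in T_p:(A-\lambda I)y\in T_p^\perp\},\qquad T_p^\perp=\operatorname{span}\{p,Ap+a\}.$$

Let $\lambda=\eta_i$, and consider $A-\lambda I$ on $Y_\lambda$. Its kernel lies in $\ker(A-\lambda I)\cap p^\perp$, which has dimension $m_i-1$ by (a). Its image lies in the plane $T_p^\perp$ and, again by (a), does not contain $p$. Hence $\dim Y_\lambda\le m_i$.

Now let $\lambda$ be outside the spectrum, and suppose that $\dim Y_\lambda\ge2$. Then $Y_\lambda=R_\lambda T_p^\perp$, so the bilinear form $R_\lambda$ vanishes on $T_p^\perp$. This plane contains $p$ and $b=(A-\lambda I)p+a$. Using $f_1(p)=f_2(p)=0$, we obtain
$$0=b^TR_\lambda b=\beta(\lambda),\qquad 0=p^TR_\lambda b=1+p^TR_\lambda a,$$
which contradicts (b).

Consequently, at most $\sum_i\binom{m_i}2=\binom n2-e$ pairs $i<j$ have $\theta_i=\theta_j$. The remaining pairs number at least $\binom{n-2}2-\binom n2+e=e-(2n-3)$. □

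### 6.2 Proof of Proposition 5.2

We work over $\mathbb C$ and use two standard facts.

- *Bézout's inequality* [8, Sect. 12.3]. A surface of degree $D$ meets two quadrics in at most $4D$ isolated points.
- *The Thom–Porteous formula* [8, Theorem 14.4]. If the maximal minors of an $n\times(n-1)$ matrix of linear forms define a finite subscheme of $\mathbb P^2$, its length is $\binom n2$.

Suppose there are $N\ge1$ nondegenerate KKT points. By Observation 3.1 we may assume that $M(\mu)$ is nonsingular at each of them. Let $S\subset\mathbb C^n$ be the Zariski closure of the image of
$$\varphi(\mu)=-M(\mu)^{-1}(q+\mu_2a),\qquad\det M(\mu)\ne0.$$
At the multipliers of a KKT point, the Jacobian of $(f_1,f_2)\circ\varphi$ is $-G^TM^{-1}G$. This is a Schur complement in (3), so it is nonsingular. Hence $S$ is an irreducible surface.

The gradients of $f_0,f_1,f_2$ are dependent at every point of $S$. Since (3) is nonsingular, each of the $N$ points is isolated in $S\cap\{f_1=f_2=0\}$. Therefore
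$$N\le4\deg S.\tag{7}$$

Let $\{By+b:y\in\mathbb C^{n-2}\}$ be a general affine subspace of codimension two. It avoids the origin and meets $S$ in $\deg S$ points, each with a finite nonempty preimage under $\varphi$. Set
$$T_0=[QB,\,Qb+q],\qquad T_1=[B,\,b],\qquad T_2=[AB,\,Ab+a].$$
The square system
$$(T_0+\mu_1T_1+\mu_2T_2)\binom y1=0$$
then has at least $\deg S$ isolated solutions $(y,\mu)$ with distinct $\mu$.

Isolated complex solutions of a square system persist under small perturbations. We may therefore replace $T_0$ by a general nearby $n\times(n-1)$ matrix, and still have at least $\deg S$ values of $\mu\in\mathbb C^2$ at which the rank drops.

Let $Z\subset\mathbb P^2$ be defined by the maximal minors of $\mu_0T_0+\mu_1T_1+\mu_2T_2$. Rank-deficient $n\times(n-1)$ matrices have codimension two, so $Z$ is finite in the chart $\mu_0=1$ for general $T_0$. It is finite on the line $\mu_0=0$ because $T_1$ has full column rank. Thus $Z$ has length $\binom n2$.

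At the point $(0:-\eta_i:1)$ the matrix equals $(A-\eta_iI)[B,b]+[0,a]$, whose rank is at most $n-m_i+1$. If $m_i\ge3$, a constant change of basis makes $m_i-2$ columns vanish at this point. All the maximal minors then vanish there to order at least $m_i-2$. So the local length of $Z$ is at least $\binom{m_i-1}2$, the number of bivariate monomials of degree below $m_i-2$. These points are distinct and lie at infinity, whence
$$\deg S\le\binom n2-\sum_i\binom{m_i-1}2=e+n-r.$$
Together with (7), this proves the claim. □

### 6.3 Proof of Proposition 5.3

We first treat $h=0$. Take $p$ from Proposition 5.1, choose $\lambda\in(\theta_d,\theta_{d+1})$, and set $K=f_2-\lambda f_1$. The compression of $A-\lambda I$ to $T_p$ has $d$ negative eigenvalues and $n-2-d\ge d$ positive ones.

The gradients of $f_1$ and $K$ are independent at $p$. Hence there are points $x_0$ arbitrarily near $p$ with $K(x_0)=0$ and $f_1(x_0)=-c<0$. We choose one so near that the gradients remain independent and the compression $C$ of $A-\lambda I$ to
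$$T=\{\nabla f_1(x_0),\nabla K(x_0)\}^\perp$$
has the same inertia as at $p$.

In an orthonormal eigenbasis of $C$, pair the $d$ negative directions with $d$ positive ones. In each of the resulting planes choose a unit vector $u_i$ with $u_i^TCu_i=0$. The $2d$ vectors $u_i,Cu_i$ are nonzero and mutually orthogonal. With $U_0=\sqrt{2c}\,[u_1,\dots,u_d]$ we get
$$f_1(x_0+U_0w)=c(\|w\|^2-1),\qquad K(x_0+U_0w)=0.\tag{8}$$

Now let $\Theta$ send $(x,U)\in\mathbb R^n\times\mathbb R^{n\times d}$ to the pair of quadratics $w\mapsto(f_1(x+Uw),K(x+Uw))$. Up to constant factors, their coefficients form three groups:
$$\big(f_1(x),K(x)\big),\qquad\big(U^T\nabla f_1(x),U^T\nabla K(x)\big),\qquad\big(U^TU,\,U^T(A-\lambda I)U\big).$$
The differential of $\Theta$ at $(x_0,U_0)$ is onto, for the following reasons.

- Variations of $x$ produce any variation of the first group, since the gradients are independent.
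- Variations of $U$ leave the first group unchanged and, for the same reason, produce any variation of the second.
- A variation $\Delta$ of $U$ with columns in $T$ leaves the first two groups unchanged and changes the third by
$$\big(U_0^T\Delta+\Delta^TU_0,\ (CU_0)^T\Delta+\Delta^TCU_0\big).$$
The columns of $[U_0,CU_0]$ are independent vectors of $T$, so $U_0^T\Delta$ and $(CU_0)^T\Delta$ can be prescribed arbitrarily.

Thus the image of $\Theta$ contains a neighborhood of the pair (8). In particular, it contains $(c(\|w\|^2-1),\varepsilon h)$ for small $\varepsilon$. The corresponding map $E(w)=x+Uw$ is injective because $U^TU=2cI$. □

### 6.4 Proof of Proposition 5.4

For a net of real quadratic forms $\sum_{i=1}^3\omega_iq_i$ in $d+1$ variables, let $\operatorname{ind}(\omega)$, $\omega\in S^2$, be the number of negative eigenvalues. The *spectral curve* is defined by the vanishing of the determinant. Let $X\subset\mathbb{RP}^d$ be the common zero set of the forms. Homology is taken mod 2. For odd $d\ge5$ we use the following results of Degtyarev, Itenberg and Kharlamov.

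(A) Some nonsingular real plane curve of degree $d+1$ has $\ell>\frac14(d-1)(d+5)-3$ ovals of depth $(d-1)/2$, outermost ovals having depth one [6, Theorems 1.1.1 and 1.1.3].

(B) After a small perturbation, such a curve is the spectral curve of a net with nonsingular $X$. On one lift of each oval to $S^2$, the side towards which $\operatorname{ind}$ increases by one can be prescribed [6, Theorems 3.5.2 and 3.5.3].

(C) For such a net, $b_0(X)+1\ge b_1(\{\operatorname{ind}\le d-1\})$. This combines [6, Proposition 4.1.2] with Agrachev's spectral sequence [6, Theorem 4.1.4], whose term $E_2^{1,1}$ survives because the base is two-dimensional.

Take the curve in (A). Lift the interior of each outermost oval to a disc in $S^2$, and let the index increase inwards across all the ovals in these closed discs. We have $\operatorname{ind}(-\omega)=d+1-\operatorname{ind}(\omega)$ off the curve. The region outside all the ovals is connected and invariant under $\omega\mapsto-\omega$, so its index is $(d+1)/2$. Therefore $\{\operatorname{ind}\ge d\}$ consists of $\ell$ open discs with disjoint closures, and (C) gives $b_0(X)\ge\ell-2$.

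Change the basis of the net so that $q_1$ is nonsingular of index $d$ and the line through $q_1,q_2$ is transversal to the spectral curve. In suitable coordinates $q_1=w_0^2-\|w\|^2$, whose real zeros all lie in the chart $w_0=1$. Let $h$ and $g$ be the restrictions of $q_2$ and $q_3$ to this chart.

The pencil of $q_1,q_2$ has $d+1$ distinct singular members, so $q_1=q_2=0$ is a nonsingular complete intersection. For odd $d$, the Betti numbers of its complex locus add up to $2d-2$. By the Smith inequality, those of its real locus $V'$ add up to at most $2d$.

The set $X$ is a smooth hypersurface of the closed $(d-2)$-dimensional manifold $V'$. By duality, $\dim H_{d-2}(V',X)$ is the number of components of $V'\setminus X$. The exact sequence
$$H_{d-2}(V',X)\to H_{d-3}(X)\to H_{d-3}(V')$$
shows that this number is at least $\ell-2-2d$.

After replacing $g$ by $-g$ if necessary, $g$ is negative on at least half of these components. It vanishes on their boundaries, so its minimum over the closure of each of them is attained only inside the component. This remains true after adding a small linear function, which by Sard's theorem can be chosen to make $g|_{V'}$ a Morse function. The number of nondegenerate local minimizers is then at least
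$$\tfrac12(\ell-2-2d)>\frac{d^2-4d-25}8.\qquad□$$

## References

1. Bienstock, D.: A note on polynomial solvability of the CDT problem. SIAM J. Optim. **26**, 488–498 (2016)
2. Billera, L.J., Sarangarajan, A.: All 0-1 polytopes are traveling salesman polytopes. Combinatorica **16**, 175–188 (1996)
3. Burer, S.: A slightly lifted convex relaxation for nonconvex quadratic programming with ball constraints. arXiv:2303.01624 (2023)
4. Celis, M.R., Dennis, J.E., Tapia, R.A.: A trust region strategy for nonlinear equality constrained optimization. In: Numerical Optimization 1984, pp. 71–82. SIAM, Philadelphia (1985)
5. Consolini, L., Locatelli, M.: On the complexity of quadratic programming with two quadratic constraints. Math. Program. **164**, 91–128 (2017)
6. Degtyarev, A., Itenberg, I., Kharlamov, V.: On the number of components of a complete intersection of real quadrics. arXiv:0806.4077 (2008)
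7. Fan, K., Pall, G.: Imbedding conditions for Hermitian and normal matrices. Can. J. Math. **9**, 298–304 (1957)
8. Fulton, W.: Intersection Theory, 2nd edn. Springer, Berlin (1998)
9. Martínez, J.M.: Local minimizers of quadratic functions on Euclidean balls and spheres. SIAM J. Optim. **4**, 159–176 (1994)
10. Nie, J., Ranestad, K.: Algebraic degree of polynomial optimization. SIAM J. Optim. **20**, 485–502 (2009)
11. Sakaue, S., Nakatsukasa, Y., Takeda, A., Iwata, S.: Solving generalized CDT problems via two-parameter eigenvalues. SIAM J. Optim. **26**, 1669–1694 (2016)
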